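# PARAMETER CONVERGENCE FOR THE EM ALGORITHM IN FACTOR ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard theorems on convergence of an EM parameter sequence require isolated stationary points, or a sequence that stays away from the boundary of the parameter space. Factor analysis offers neither: the loadings can be rotated, and unique variances often tend to zero (Heywood cases). We prove that its EM algorithm converges nevertheless. Whenever the likelihood is bounded, for any number of factors and any starting value, the loadings and unique variances follow a path of finite length, and their limit satisfies the Karush–Kuhn–Tucker conditions. No identifiability, genericity or nondegeneracy is assumed. An example with three variables shows that, for every $\epsilon>0$, the error can decay more slowly than $t^{-\epsilon}$.

*Key words and phrases:* EM, factor analysis, Heywood case, Łojasiewicz inequality.

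## 1. Introduction

This paper settles whether the EM algorithm for maximum likelihood factor analysis converges. The algorithm is one of the original examples of Dempster, Laird and Rubin (1977), and was developed by Rubin and Thayer (1982). For general EM algorithms, Wu (1983) and Boyles (1983) described the limit points. Vaida (2005) proved that the sequence itself converges if the M-step has a unique solution, the level sets of the likelihood are compact in the open parameter space, and the stationary points are isolated. Factor analysis has a unique M-step but violates the other two assumptions. With two or more factors, every nonzero loading matrix lies on a ridge of rotations. Moreover, the likelihood is often largest where some unique variance is zero (Jöreskog (1967)).

Ridges alone can be handled by the Łojasiewicz inequality; see Absil, Mahony and Andrews (2005), Attouch, Bolte and Svaiter (2013) and, for MM algorithms, Bolte and Pauwels (2016). That method gives convergence when the unique variances stay bounded away from zero. It needs the step to be comparable to the gradient, which fails in a Heywood case. There the update of a row of loadings is damped by the vanishing variance, an effect noted by Petersen, Winther and Hansen (2005), and the update of the variance is damped by its square.

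Other results also stop short of convergence in general. Adachi (2013) showed that the iterates remain proper, and Finesso and Spreij (2016) studied EM and a related algorithm, including singular solutions. Kunstner, Kumar and Schmidt (2021) bounded the divergence between successive EM iterates. Dagan, Daskalakis and Kandiros (2022) obtained global convergence results for a correctly specified model with one factor.

Our main result (Theorem 1) is that every EM sequence converges, provided only that the likelihood is bounded. To our knowledge, this is the first such result that covers arbitrary Heywood cases. It applies equally to misspecified models, to models with too many factors, and to samples with fewer observations than variables.

Section 2 describes the algorithm, and Section 3 states the convergence theorem. Section 4 shows that the convergence can be slower than any prescribed power. Section 5 gives the general criterion on which the proof rests. The proofs are in the Appendix.

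## 2. Preliminaries

Let $y=\mu+\Lambda z+\varepsilon\in R^p$, where $z\sim N(0,I_k)$ and $\varepsilon\sim N(0,\Psi)$ are independent, $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)$, and $1\le k<p$. The mean is estimated by the sample mean, and $S$ is the sample covariance matrix of the $n$ observations, with divisor $n$. The parameter space is $\Omega=\{\theta=(\Lambda,\psi):\text{all }\psi_i>0\}$. Up to a constant the log-likelihood is $-nf/2$, where
$$f(\theta)=\log\det\Sigma+\operatorname{tr}(S\Sigma^{-1}),\qquad \Sigma=\Lambda\Lambda'+\Psi .$$
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. Put
$$G=\Sigma^{-1}(\Sigma-S)\Sigma^{-1},\qquad L=\Lambda'\Sigma^{-1},\qquad \Xi=I-L\Lambda,$$
$$C=\Xi+LSL',\qquad Z=I-C=\Lambda'G\Lambda .$$
Given $y$, the factors have mean $L(y-\mu)$ and covariance $\Xi$, so $C$ is their imputed second moment. Let $\lambda_i'$ and $g_i'$ be the rows of $\Lambda$ and $G\Lambda$. Then $\partial f/\partial\lambda_i=2g_i$ and $\partial f/\partial\psi_i=G_{ii}$. Direct multiplication gives
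$$L\Psi=\Xi\Lambda',\qquad I-\Lambda L=\Psi\Sigma^{-1},\qquad G\Lambda=L'Z+\Sigma^{-1}\Psi G\Lambda. \tag{1}$$
On $\Omega$ we also have $\Xi=(I+\Lambda'\Psi^{-1}\Lambda)^{-1}$ and
$$\Psi^{-1}=\Sigma^{-1}+L'\Xi^{-1}L. \tag{2}$$

An EM sequence starts at $\theta^{(0)}\in\Omega$ and follows $\theta^{(t+1)}=M(\theta^{(t)})$, where $M(\theta)=(\Lambda^+,\psi^+)$ is computed as follows.

**E-step:** With $e_i$ the $i$th coordinate vector, form
$$Q(\tilde\theta|\theta)=\sum_i\{\log\tilde\psi_i+r_i(\tilde\lambda_i)/\tilde\psi_i\},\qquad r_i(\lambda)=\lambda'\Xi\lambda+(e_i-L'\lambda)'S(e_i-L'\lambda).$$
Up to a constant, this is $-2/n$ times the expected complete-data log-likelihood.

**M-step:** Minimize $Q(\cdot|\theta)$. This gives $\Lambda^+=SL'C^{-1}$ and $\psi_i^+=r_i(\lambda_i^+)$, which is positive if $S_{ii}>0$.

By (1),
$$r_i(\lambda_i+x)=\psi_i-\psi_i^2G_{ii}+2\psi_ig_i'x+x'Cx, \tag{3}$$
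so the update can be written as
$$\lambda_i^+=\lambda_i-\psi_iC^{-1}g_i,\qquad \psi_i^+=\psi_i-\psi_i^2(G_{ii}+g_i'C^{-1}g_i). \tag{4}$$

### Regularity condition

**R:** Every principal submatrix of $S$ of order $k+1$ is nonsingular.

This holds if $S$ is positive definite. For data with a density it holds almost surely once $n\ge k+2$. It is exactly the condition for a bounded likelihood; see Robertson and Symons (2007) for the existence problem with singular $S$.

**Lemma 1.** *The likelihood is bounded on $\Omega$ if and only if* R *holds. In that case the closure $\mathcal K$ of $\{\theta\in\Omega:f(\theta)\le f(\theta^{(0)})\}$ is compact, and $\Sigma$ and $C$ are positive definite on $\mathcal K$.*

Thus $f$ and $M$ are analytic near $\mathcal K$, even at points where some $\psi_i$ vanish.

## 3. The Main Results

Write $u_i=-\log\psi_i$, and let $\Delta$ denote the change from iteration $t$ to $t+1$. The basic inequality of Dempster, Laird and Rubin (1977) is $f(\tilde\theta)-f(\theta)\le Q(\tilde\theta|\theta)-Q(\theta|\theta)$. By (3) and (4) it gives
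$$-\Delta f\ge\sum_i\{e^{-\Delta u_i}-1+\Delta u_i+\psi_ig_i'C^{-1}g_i\}. \tag{5}$$

It follows that the limit points are fixed points of $M$. On the boundary this does not make them stationary, because (4) freezes the row $\lambda_i$ when $\psi_i=0$, whatever its gradient. We first show that such false solutions are never limit points.

**Lemma 2.** *Under* R*, every EM sequence satisfies $\sum_t|\Delta u|^2<\infty$, $G\Lambda\to0$, and $\psi_iG_{ii}\to0$ for all $i$.*

The sequence could still wander along a ridge, or approach and leave the boundary infinitely often. The main result excludes both possibilities.

**Theorem 1.** *Suppose that the likelihood is bounded. Then for every $\theta^{(0)}\in\Omega$,*
$$\sum_t|\theta^{(t+1)}-\theta^{(t)}|<\infty .$$
*In particular, $\theta^{(t)}$ converges to a point $\theta^*$. The matrix $\Sigma^*$ is positive definite, and $\theta^*$ satisfies the Karush–Kuhn–Tucker conditions for maximizing the likelihood subject to $\psi\ge0$:*
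$$G^*\Lambda^*=0,\qquad G^*_{ii}\ge0,\qquad \psi_i^*G^*_{ii}=0\qquad(i=1,\dots,p).$$

The loadings themselves converge, with no constraint imposed to fix their rotation.

The proof replaces the likelihood by a corrected objective. In a Heywood case the remaining gain in likelihood can come mostly from the nearly frozen rows, and then it says little about the movement of the other parameters. The contribution of these rows turns out to be measured by
$$D(C)=\operatorname{tr}C-\log\det C-k .$$
This is the discrepancy between the imputed and the assumed covariance of the factors, the mismatch exploited by parameter expansion (Liu, Rubin and Wu (1998)). We subtract it, and restore its quadratic part in the directions that are not frozen. For $\delta>0$, let $X$ be the symmetric solution of $\Xi X+X\Xi+\delta X=\Xi Z+Z\Xi$, and define
$$F=f-D(C)+\tfrac12\langle Z,X\rangle. \tag{6}$$
This function is analytic near $\mathcal K$. Its definition does not require knowing which variances vanish.

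For a function $h$ and a vector $w\in R^p$, put
$$\nabla h=\Big(\frac{\partial h}{\partial\Lambda},\ \psi_1\frac{\partial h}{\partial\psi_1},\dots,\psi_p\frac{\partial h}{\partial\psi_p}\Big),\qquad |w|_\psi^2=\sum_i\psi_iw_i^2 .$$
When $w$ is combined with a gradient, it stands for $(0,w)$.

**Lemma 3.** *Assume* R*, and fix an EM sequence. For every sufficiently small $\delta$ there are $c,K>0$ such that $h=F$ satisfies*
$$-\Delta h-w\cdot\Delta u\ \ge\ c|\nabla h-w|^2+w\cdot(\nabla h-w)-K|w|_\psi^2+c|\Delta\Lambda|^2 \tag{7}$$
*for all large $t$, simultaneously for all $w\in R^p$. Here $\nabla h$ and $\psi$ are evaluated at $\theta^{(t)}$.*

Section 5 shows that (7) forces finite length. The proof also gives two rates.

**Corollary 1.** *In Theorem 1, $1/(t\psi_i^{(t)})\to G_{ii}^*$ for every $i$. For $\delta$ as in Lemma 3, $F(\theta^{(t)})-f(\theta^*)=O(1/t)$.*

The uncorrected likelihood obeys no such bound, as the next section shows.

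## 4. An Illustrative Example

Take $p=3$ and $k=1$, and let $S$ be a positive definite correlation matrix with entries $r_{ij}>0$. The classical Heywood case is $r_{12}r_{13}>r_{23}$. The likelihood then has a local maximum $\theta^*$ at
$$\Lambda^*=(1,r_{12},r_{13})',\qquad \psi^*=(0,\ 1-r_{12}^2,\ 1-r_{13}^2).$$
Define
$$\kappa=\frac{(1-r_{12}^2)(1-r_{13}^2)}{r_{12}r_{13}(r_{12}r_{13}-r_{23})}.$$

**Theorem 2.** *If $\kappa<1$, there is a nonempty open set of starting values for which $\theta^{(t)}\to\theta^*$ and*
$$\psi_1^{(t)}\sim\kappa/t,\qquad |\lambda_1^{(t)}-1|=t^{-\kappa+o(1)},\qquad f(\theta^{(t)})-f(\theta^*)\ge t^{-2\kappa+o(1)} .$$

For $r_{12}=r_{13}=0.95$ and $r_{23}=0.85$ we get $\kappa\approx0.2$. Asymptotically, each further correct digit of $\lambda_1$ then multiplies the number of iterations by about $10^5$. For $r_{12}=r_{13}=r$ and $r_{23}=(3r^2-1)/2$ we get $\kappa=2(1-r^2)/r^2$, which tends to zero as $r\to1$. Hence $\kappa<\epsilon$ on a nonempty open set of data for every $\epsilon>0$, and no fixed polynomial rate can be added to Theorem 1.

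## 5. Convergence of Descent Algorithms with Scale Parameters

The last step in the proof of Theorem 1 does not involve missing data. In this section $\Lambda$ ranges over any Euclidean space and $\psi$ over $(0,\infty)^p$. Call $h$ *admissible* if it is a positive, bounded, continuously differentiable function on a bounded open set $U$ of such points $(\Lambda,\psi)$, and its graph is subanalytic in the ambient Euclidean space. For subanalytic sets see Bierstone and Milman (1988).

**Theorem 3.** *Let $h$ be admissible, and let $\theta^{(t)}\in U$ satisfy $h(\theta^{(t)})\to0$ and $\sum_t|\Delta u|^2<\infty$. Suppose that (7) holds for all large $t$ and all $w$. Then $\sum_t(|\Delta\Lambda|+|\Delta\psi|)<\infty$, and $h(\theta^{(t)})=O(1/t)$.*

For $w=0$, (7) is the usual condition of sufficient decrease. The usual proof would combine it with an inequality $|\nabla h|\ge ch^{1-\alpha}$, which is false for our scaled gradient, already for $h=\psi_1$.

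The other values of $w$ allow us to remove a steady drift of the log variances. We show that either the usual proof can be completed, or $u$ drifts in a definite rational direction $m$. In the second case we replace $h$ by $\log h+m\cdot u+h^\beta$ and repeat the argument orthogonally to $m$. Dividing out the leading behavior and adding a small power is adapted from the control functions of Kurdyka, Mostowski and Parusiński (2000).

The direction $m$ is found from an approximate form of Euler's identity. A subspace is called *rational* if it is spanned by rational vectors.

**Lemma 4.** *Let $h$ be admissible, and put $\phi=-\log h$ and $\gamma=\nabla h/h$. There are a constant $K$ and a finite family of rational subspaces of $R^p\times R$ such that, for every $\theta\in U$ and $r\ge1$, some member $E$ satisfies*
$$\operatorname{dist}\{(u,\phi),E\}\le Kr,\qquad |b\cdot\gamma-a|\le Ke^{-r}(1+|\gamma|)\,|(b,a)|\quad\text{for all }(b,a)\in E .$$

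## 6. Discussion

In factor analysis, the conclusion of Vaida's (2005) theorem holds without its assumptions on level sets and stationary points. What replaces them is a condition on $S$ alone, which is needed for the maximum likelihood problem to have a solution. The limit need not be a local maximum: a sequence started at $\Lambda=0$ keeps $\Lambda=0$.

Theorem 2 is a warning about stopping rules. A small unique variance, a small step and a small gain in likelihood can all occur while a loading is still far from its limit. The matrix $C$, already computed at the E-step, provides a check, because it must tend to the identity.

The proof uses unrestricted loadings and fully observed $y$. It does not cover confirmatory models, incomplete observations, or samples with unbounded likelihood.

## Appendix

We write $A\lesssim B$ if $A\le KB$ for a constant $K$ and, along a sequence, for all large $t$. The iteration index is written as a subscript or omitted.

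**Proof of Lemma 1.** Suppose that a principal submatrix $S_J$ of order $k+1$ is singular. Choose the rows of $\Lambda$ in $J$ so that $\Lambda_J\Lambda_J'=S_J$, and set the other rows to zero. Let $\psi_i=\epsilon$ on $J$ and $\psi_i=1$ elsewhere. Then $f\to-\infty$ as $\epsilon\to0$.

Now assume R. Let $\sigma_-$ and $\sigma_+$ be the extreme eigenvalues of $\Sigma$, and let $v$ be a unit eigenvector for $\sigma_-$. In a closed orthant containing $v$, consider the polytope of vectors $x$ with $\Lambda'x=\Lambda'v$ and $\sum|x_i|=\sum|v_i|$. The linear function $\sum\psi_i^{1/2}|x_i|$ is minimized at a vertex $x$, which has at most $k+1$ nonzero entries. Then $x'\Sigma x\le p\sigma_-$ and $|x|^2\ge1/p$. By R, $\operatorname{tr}(S\Sigma^{-1})\ge x'Sx/x'\Sigma x\ge c/\sigma_-$, with $c>0$ depending only on $S$ and $k$. Therefore
$$f\ge\log\sigma_++(p-1)\log\sigma_-+c/\sigma_- .$$
This bounds $f$ below, and confines $\sigma_\pm$ to a compact subset of $(0,\infty)$ on $\mathcal K$.

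On $\mathcal K$ the matrix $\Xi$ is nonnegative definite, and at most $k$ of the $\psi_i$ vanish. If $x'Cx=0$, then $\Xi x=0$ and $SL'x=0$. By (1), $\Psi L'x=0$, so $L'x$ has at most $k$ nonzero entries. Now R gives $L'x=0$, and $x=\Xi x+\Lambda'L'x=0$. ∎

**Differentials.** Consider a variation $\zeta=(d\Lambda,du)$, with $d\psi_i=-\psi_i\,du_i$. This makes sense also when some $\psi_i$ vanish. Put $Y=L\,d\Lambda$ and $T=\{d\Lambda'+\Lambda'\operatorname{diag}(du)\}\Sigma^{-1}$. By (1),
$$dL=-YL+\Xi T,\qquad d\Xi=-Y\Xi-\Xi T\Lambda .$$
Differentiating $Z=I-\Xi-LSL'$ gives
$$dZ=YC+CY'+\rho,\qquad \rho=\Xi(T\Lambda-Y'-TSL')-LST'\Xi .$$
Every term of $d\Xi$ and $\rho$ has a factor $\Xi$ on one side. Hence, for symmetric $N$ and uniformly on $\mathcal K$,
$$|\langle N,\rho\rangle|+|\langle N,d\Xi\rangle|\lesssim|\Xi N|\,|\zeta|. \tag{A.1}$$
Since $C$ and $Z$ commute, $dD=\langle ZC^{-1},dZ\rangle=2\operatorname{tr}(ZY)+\langle ZC^{-1},\rho\rangle$. By the last identity in (1), the same term $2\operatorname{tr}(ZY)$ occurs in $df$. With $a_i=\psi_iG_{ii}$, we obtain
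$$d(f-D)=2\langle\Sigma^{-1}\Psi G\Lambda,d\Lambda\rangle-a\cdot du-\langle ZC^{-1},\rho\rangle. \tag{A.2}$$

**Proof of Lemma 2.** By (5) and Lemma 1, $f$ decreases to a finite limit $f_\infty$, $\sum_t|\Delta u|^2<\infty$, and $\sum_t\psi_i|g_i|^2<\infty$. The steps tend to zero, so the set $\Gamma$ of limit points is compact and connected. By (4), $\Psi G\Lambda=0$ and $a=0$ on $\Gamma$. Also by (4),
$$\Delta(1/\psi_i)=e^{\Delta u_i}(G_{ii}+g_i'C^{-1}g_i). \tag{A.3}$$
This is bounded, so $\psi_i\gtrsim1/t$. Thus $\sum_t|G\Lambda|^2/t<\infty$, and some point of $\Gamma$ has $G\Lambda=0$. At that point $D(C)=0$.

For $H\subset\{1,\dots,p\}$, consider the points with $\psi_i=0$ on $H$, $\psi_i>0$ off $H$, $\Sigma$ and $C$ positive definite, $\Psi G\Lambda=0$ and $a=0$. They form a semialgebraic set, hence a finite union of connected smooth manifolds. On this set $\Xi Z=L\Psi G\Lambda=0$, so (A.2) vanishes and $f-D$ is constant on each manifold.

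Since $f=f_\infty$ on $\Gamma$, the continuous function $D(C)$ takes finitely many values there. By connectedness it is zero on $\Gamma$. Hence $Z=0$ on $\Gamma$, and (1) gives $G\Lambda=0$. ∎

**Proof of Lemma 3.** Let $\delta\le1/18$. Until the final paragraph, constants do not depend on $\delta$ or $w$. The $o(\cdot)$ terms refer to $t\to\infty$ with $\delta$ fixed, and are uniform in $w$. By Lemma 2, $Z\to0$ and $C\to I$.

*First-order terms.* Use an orthonormal basis of $R^k$ in which $\Xi$ is diagonal, with entries $\xi_j>0$. Then
$$X_{jl}=\frac{\xi_j+\xi_l}{\xi_j+\xi_l+\delta}Z_{jl}.$$
With $W=Z-X$, it follows that $|W|\le|Z|$ and $|\Xi W|\le\delta|X|\le2|\Xi Z|$. Differentiating the equation for $X$ gives
$$\tfrac12\,d\langle Z,X\rangle=\langle X,dZ\rangle+\delta^{-1}\langle W^2,d\Xi\rangle .$$
Adding (A.2), we get
$$dF(\zeta)=2\langle\Sigma^{-1}\Psi G\Lambda,d\Lambda\rangle+2\operatorname{tr}(XYC)-a\cdot du+\mathcal R(\zeta), \tag{A.4}$$
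where $\mathcal R(\zeta)=-\langle W+Z^2C^{-1},\rho\rangle+\delta^{-1}\langle W^2,d\Xi\rangle$. By (A.1), the norm of this linear form satisfies
$$|\mathcal R|\lesssim\delta|X|+|Z|(|\Xi Z|+|X|).$$

From now on let $\zeta=(\Delta\Lambda,\Delta u)$ be the EM step. Then $\Psi G\Lambda=-\Delta\Lambda\,C$ and $Y=L\Delta\Lambda=-\Xi ZC^{-1}$, so $|\Xi Z|\lesssim|\Delta\Lambda|$. Put
$$A=\operatorname{tr}(\Delta\Lambda'\Sigma^{-1}\Delta\Lambda),\qquad B=\operatorname{tr}(X\Xi Z).$$
The quantity $A$ is comparable to $|\Delta\Lambda|^2$. If $Y_j$ denotes the $j$th row of $Y$, the formula for $X_{jl}$ gives
$$B\ge\tfrac12\delta|X|^2,\qquad B\ge(1-o(1))\sum_j\frac{|Y_j|^2}{\xi_j+\delta}. \tag{A.5}$$
Thus $|\mathcal R|^2\lesssim\delta B+o(A)$. Let $\tilde a=-\partial F/\partial u$. By (A.4), $|\tilde a-a|\le|\mathcal R|$ and
$$-dF(\zeta)\ge(2-o(1))A+2B+\tilde a\cdot\Delta u-|\mathcal R|\,|\Delta\Lambda|. \tag{A.6}$$

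*Second-order terms.* We take derivatives in the coordinates $(\Lambda,u)$, and put $\|(N,v)\|^2=|N|^2+|v|_\psi^2$. If a function is analytic in $(\Lambda,\psi)$ near $\mathcal K$, its first and second differentials are bounded in this norm, and its second-order Taylor remainder over the step is $O(|\zeta|\|\zeta\|^2)$.

Regard $f-F=\frac12\langle Z,W\rangle+O(|Z|^3)$ as an analytic function of $(Z,\Xi)$. At $Z=0$ its gradient vanishes and its Hessian is nonnegative definite. Since $Z\to0$,
$$\Delta F\le dF(\zeta)+\tfrac12d^2f(\zeta,\zeta)+o(\|\zeta\|^2). \tag{A.7}$$

The function $f-Q(\cdot|\theta)$ has a maximum at $\theta$, so $d^2f\le d^2Q$ there. By (3), the value of $d^2Q$ in a direction $(N,v)$, where $N$ has rows $n_i'$, is
$$\sum_i\{2n_i'Cn_i/\psi_i+4v_ig_i'n_i+(1-a_i)v_i^2\}=(1+o(1))\{2\operatorname{tr}(N'\Psi^{-1}N)+|v|^2\}.$$

We apply this bound to only part of the step. Let $P$ be the projection on the coordinates $j$ with $\xi_j\le9\delta$, and put $N_2=\Lambda(I-P\Xi)^{-1}PY$. Split $\zeta=\zeta_1+\zeta_2$, where
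$$\zeta_1=(N_1,v)=(\Delta\Lambda-N_2,\ \Delta u-w),\qquad \zeta_2=(N_2,w).$$
Then $LN_2=PY$, $LN_1=(I-P)Y$ and $N_2'\Sigma^{-1}N_1=0$. Consequently $\operatorname{tr}(N_1'\Sigma^{-1}N_1)\le A$. By (2) and (A.5),
$$\operatorname{tr}(N_1'\Psi^{-1}N_1)\le A+\sum_{\xi_j>9\delta}|Y_j|^2/\xi_j\le A+(\tfrac{10}9+o(1))B .$$
Moreover, $\|\zeta_1\|^2\lesssim A+|v|^2$ and, again by (A.5), $\|\zeta_2\|^2\lesssim\delta B+|w|_\psi^2$. The terms of $d^2f(\zeta,\zeta)$ involving $\zeta_2$ are $O(\|\zeta_1\|\|\zeta_2\|+\|\zeta_2\|^2)$. Young's inequality now turns (A.7) into
$$\Delta F\le dF(\zeta)+\tfrac43\big(A+B+\tfrac12|v|^2\big)+O(\delta B+|w|_\psi^2). \tag{A.8}$$

*Combining the estimates.* By (4), $1-e^{-\Delta u_i}=a_i+\psi_ig_i'C^{-1}g_i$, and the last term is $o(|\Delta\Lambda|)$. Also $\Delta u_i\to0$ and $|\Delta u_i|\lesssim\psi_i$, so $(\Delta u_i)^2\le o(|v_i|)+O(\psi_i|w_i|)$. It follows that
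$$|\tilde a-w-v|^2=|\tilde a-\Delta u|^2\lesssim\delta B+|w|_\psi^2+o(A+|v|^2). \tag{A.9}$$
Note that $\tilde a\cdot\Delta u-w\cdot\Delta u-w\cdot(\tilde a-w)=(\tilde a-w)\cdot v$. For small $\delta$ and large $t$, (A.6), (A.8), (A.9) and Young's inequality therefore give
$$-\Delta F-w\cdot\Delta u-w\cdot(\tilde a-w)\ge\tfrac14(A+B+|v|^2)-O(|w|_\psi^2). \tag{A.10}$$

Fix such a $\delta$. Then $|X|\lesssim|\Delta\Lambda|$, so $|\partial F/\partial\Lambda|\lesssim|\Delta\Lambda|$ by (A.4). With (A.9) this yields $|\nabla F-w|^2+|\Delta\Lambda|^2\lesssim A+B+|v|^2+|w|_\psi^2$. Hence (A.10) implies (7). ∎

**Proof of Lemma 4.** We use two results of Bierstone and Milman (1988, Theorem 0.1 and Corollary 4.9). First, a closed subanalytic set is the image of an analytic manifold under a proper analytic map. Second, an analytic function that vanishes identically on no component of a manifold becomes, after composition with a suitable proper surjective analytic map, locally a monomial times a nonvanishing function.

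Apply the first result to the closure of the graph of $h$. Apply the second to the product of the coordinates $h,\psi_1,\dots,\psi_p$, after discarding the components on which this product is identically zero. By compactness, the graph is covered by the images of finitely many cubes $\{|z_j|\le1\}$. Each map is analytic near its cube and takes values in the closure of the graph. Each of $h,\psi_1,\dots,\psi_p$, being a factor of the product, is a monomial in $z$ times a nonvanishing analytic function.

Let $(b_j,a_j)$ list the exponents of $z_j$ in $(\psi,h)$, omitting those $j$ for which all exponents are zero. At a preimage of $(\theta,h(\theta))$,
$$(u,\phi)=\sum_j(b_j,a_j)\log(1/|z_j|)+O(1).$$
Since $U$ is open and $h$ is continuous, nearby $z$ also map into the graph. Applying $z_j\partial/\partial z_j$ to $\log h$ and using the chain rule gives
$$a_j=b_j\cdot\gamma+O\{|z_j|(1+|\gamma|)\}.$$
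Take $E$ to be the span of the $(b_j,a_j)$ with $|z_j|\le e^{-r}$. Only finitely many spanning sets occur, so the constants are uniform. ∎

**Proof of Theorem 3.** For a rational subspace $V\subset R^p$, let $P_V$ be the orthogonal projection on $V$, and let $V^\perp$ be its complement in $R^p$. Call an index $i$ *free* if the $i$th coordinate vanishes on $V$.

Say that $V$ is *controlled* if there are an admissible $h$, whose domain contains a tail of the sequence and for which $h_t=h(\theta^{(t)})\to0$, numbers $s_t>0$, and constants $c,K>0$, such that the following hold for large $t$.

(a) For all $w\in V^\perp$ with $|w|\le h_t^{1/2}$,
$$-\Delta h-w\cdot\Delta u\ge s_t\{c|\nabla h-w|^2+w\cdot(\nabla h-w)-K|w|_\psi^2\}+c|\Delta\Lambda|^2/s_t .$$

(b) $s_t|P_V\nabla h|^2\lesssim h_t(h_t-h_{t+1})$.

(c) If $i$ is not free, then $\psi_i\lesssim h_t$ and $\sum_t|\Delta\psi_i|<\infty$.

By hypothesis $V=\{0\}$ is controlled, with $s_t=1$. We show that if $V$ is controlled, then either the sequence has finite length or a strictly larger subspace is controlled. Since the dimension is at most $p$, this proves finite length.

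*Step 1: normalization.* Define $\phi$ and $\gamma$ as in Lemma 4, and put
$$\eta_t=s_th_t,\qquad d_t=1-h_{t+1}/h_t,\qquad q=u-P_Vu,\qquad y=q/\phi .$$
By (a) with $w=0$, we have $0\le d\le\Delta\phi$. For $0<\alpha\le1$, concavity gives $\alpha h_t^\alpha d_t\le h_t^\alpha-h_{t+1}^\alpha$, so $\sum_th^\alpha d<\infty$. Replacing $w$ by $hw$ in (a), we get, for $w\in V^\perp$ with $|w|\le h^{-1/2}$,
$$d-w\cdot\Delta q\ge\eta\{c|\gamma-w|^2+w\cdot(\gamma-w)-K|w|_\psi^2\}+c|\Delta\Lambda|^2/\eta. \tag{A.11}$$

Project the subspaces of Lemma 4 to $V^\perp\times R$. This gives a finite family $\mathcal E$ of rational subspaces such that, for every large $t$ and every $r\ge1$, some $E\in\mathcal E$ satisfies
$$\operatorname{dist}\{(q,\phi),E\}\lesssim r,\qquad |b\cdot\gamma-a|\lesssim\{e^{-r}(1+|\gamma|)+|P_V\gamma|\}\,|(b,a)|\ \text{ on }E. \tag{A.12}$$

Take $r=\phi^{1/2}$. For large $t$ the subspace $E$ is not contained in $\{a=0\}$, so it contains a vector $(b,1)$ of bounded length. Hence $|\gamma|\gtrsim1$. Using (A.11) with $w=0$, then (b), and then (A.11) with unit vectors $w$, we obtain
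$$\eta(1+|\gamma|^2)\lesssim d,\qquad \eta|P_V\gamma|^2\lesssim hd,\qquad \eta|P_V\gamma|\lesssim h^{1/2}d,\qquad |\Delta q|\lesssim d. \tag{A.13}$$
In particular, $y$ is bounded. For the original $h$, the first bound gives $h_t^2\lesssim h_t-h_{t+1}$, which proves $h_t=O(1/t)$.

We will also use the following consequence of (A.12). If $y_t\to y_\infty$, then for all sufficiently small $\alpha\in(0,1/2]$,
$$|y_\infty\cdot\gamma-1|\lesssim h^\alpha|\gamma|+|P_V\gamma|. \tag{A.14}$$
Indeed, with $r=\alpha\phi$ the distance from $(y_\infty,1)$ to $E$ is $O(\alpha)+o(1)$. As $\mathcal E$ is finite, this distance is zero for small $\alpha$ and large $t$.

*Step 2: $|y_t|$ converges.* Fix $\epsilon>0$. At times when $|y_t|\ge\epsilon$, put $w_t=y_t/|y_t|^2$. Then (A.12) with $r=\log\phi$ gives
$$|w_t\cdot(\gamma-w_t)|=|y\cdot\gamma-1|/|y|^2\lesssim|\gamma|(\log\phi)/\phi+|P_V\gamma| .$$
For free $i$ we have $q_i=u_i$, and $\psi_iu_i^2$ is bounded. Together with (c), this gives $|w_t|_\psi^2\lesssim\phi^{-2}$. Put $\tau_t=d_t\phi_t^{-1/2}$. By (A.13),
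$$\eta\{|w_t\cdot(\gamma-w_t)|+|w_t|_\psi^2\}=o(\tau_t).$$
Thus (A.11) yields, for large $t$,
$$J_t:=\Delta\phi-w_t\cdot\Delta q+2\tau_t\ \ge\ c\eta|\gamma-w_t|^2+\tau_t. \tag{A.15}$$
Since $|q_{t+1}|\le|q_t|+|y_t|\,w_t\cdot\Delta q+|\Delta q|^2/(2|q_t|)$, it follows that
$$|y_{t+1}|\le|y_t|+|y_t|\,\frac{2\tau_t-J_t}{\phi_{t+1}}+|\Delta q|^2. \tag{A.16}$$
The terms $|\Delta q|^2$ are summable, and so are $\tau_t/\phi_{t+1}\le2(\phi_t^{-1/2}-\phi_{t+1}^{-1/2})$.

At large times when $|y_t|<\epsilon$, we have $|y_{t+1}|<2\epsilon$. Hence $\max(|y_t|,2\epsilon)$ has summable positive increments, and converges. As $\epsilon$ is arbitrary, $|y_t|$ tends to a limit $\ell$.

*Step 3: if $\ell=0$, the length is finite.* By (A.14), $1\lesssim h^\alpha|\gamma|+|P_V\gamma|$. Squaring and using (A.13) gives $\eta\lesssim h^{2\alpha}d$. Then (A.11) with $w=0$ gives $|\Delta\Lambda|\lesssim(\eta d)^{1/2}\lesssim h^\alpha d$. With $w$ of length $h^{-\alpha}$ in the direction of $\Delta q$, it gives
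$$h^{-\alpha}|\Delta q|\lesssim d+\eta(|\gamma|^2+h^{-2\alpha})\lesssim d .$$
So $|\Delta\Lambda|$ and $|\Delta q|$ are summable. For free $i$ we have $|\Delta\psi_i|\lesssim|\Delta q|$, and (c) covers the other indices.

*Step 4: if $\ell>0$, then $w_t$ tends to a rational vector.* Now (A.16) gives $\sum_tJ_t/\phi_{t+1}<\infty$. By Kronecker's lemma, $\sum_{j<t}J_j=o(\phi_t)$, where sums start at a fixed large index.

Apply (A.11) with $w=w_t+v$, where $v\in V^\perp$ and $|v|=\epsilon\le1$. Expanding and using (A.15), we find $v\cdot(\Delta q-\eta w_t)\lesssim J_t+\epsilon^2\eta$. Therefore $|\Delta q-\eta w_t|\lesssim J_t/\epsilon+\epsilon\eta$, with a constant independent of $\epsilon$. Since $\sigma_t:=\sum_{j<t}\eta_j\lesssim\phi_t$, it follows that
$$\sum_{j<t}|\Delta q_j-\eta_jw_j|=o(\phi_t).$$
Using this, the definition of $J_j$, and $|w_j|\to1/\ell$, we get
$$q_t=\sum_{j<t}\eta_jw_j+o(\phi_t),\qquad \phi_t=\sum_{j<t}\eta_j|w_j|^2+o(\phi_t)=\sigma_t/\ell^2+o(\phi_t).$$

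Consider averages over $j<t$ with weights $\eta_j/\sigma_t$. The average of $w_j$ is $w_t+o(1)$. Since $|w_j|\to1/\ell$, the average of $|w_j-w_t|^2$ tends to zero. By (A.15), so does the average of $|\gamma_j-w_j|^2$. Hence, for every limit point $m$ of $\{w_t\}$, there is a sequence of times tending to infinity along which
$$w_j\to m\quad\text{and}\quad\gamma_j\to m. \tag{A.17}$$

Use (A.12) at these times with $r=\phi^{1/2}$, and pass to a subsequence on which $E$ is fixed. In the limit, $(m/|m|^2,1)\in E$, and $b\cdot m=a$ for all $(b,a)\in E$. Thus $m$ belongs to the projection of $E$ on $V^\perp$ and has prescribed inner products with all vectors in that projection. This rational linear system has only one solution, so $m$ is rational and is determined by $E$.

There are therefore finitely many limit points. Since $|q_t|\to\infty$, $\Delta q\to0$ and $|w_t|$ converges, we also have $\Delta w_t\to0$. Hence $w_t\to m$, where $m\in V^\perp$ is rational and nonzero.

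*Step 5: $\tilde V=V+\operatorname{span}(m)$ is controlled.* We have $y_t\to m/|m|^2$. For small $\alpha$, (A.13) and (A.14) give
$$|m\cdot(\gamma-m)|\lesssim h^\alpha|\gamma|+|P_V\gamma|,\qquad \eta|m\cdot(\gamma-m)|\lesssim h^\alpha d. \tag{A.18}$$
Suppose that $i$ is free for $V$ and $m_i\ne0$. Then $u_i/\phi$ has a nonzero limit, which is positive because $u_i$ is bounded below. After decreasing $\alpha$, we get $\psi_i\lesssim h^\alpha$ and $|\Delta\psi_i|\lesssim\psi_i|\Delta q|\lesssim h^\alpha d$. Together with (c), this shows that every index not free for $\tilde V$ satisfies
$$\psi_i\lesssim h^\alpha,\qquad \sum_t|\Delta\psi_i|<\infty. \tag{A.19}$$

Choose a rational $\beta\in(0,\alpha)$ and put
$$\tilde h=\log h+m\cdot u+h^\beta,\qquad\text{so that}\qquad \nabla\tilde h=\gamma-m+\beta h^\beta\gamma .$$
Let $w\in\tilde V^\perp$ with $|w|\le\epsilon_0\le1$, and apply (A.11) to $m+w$. Since $m\cdot w=0$,
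$$(m+w)\cdot(\gamma-m-w)=m\cdot(\gamma-m)+w\cdot(\gamma-m-w).$$
Also $|m+w|_\psi^2\le2|m|_\psi^2+2|w|_\psi^2$. Drop the terms $m\cdot(\gamma-m)$ and $|m|_\psi^2$, and replace $\gamma-m$ by $\nabla\tilde h$ while halving $c$. By (A.13), (A.18) and (A.19), the total cost is $O\{(h^\alpha+h^{2\beta}+\epsilon_0h^\beta)d\}$. For small $\epsilon_0$ and large $t$, this is at most half of $h_t^\beta-h_{t+1}^\beta\ge\beta h^\beta d$. Therefore
$$\begin{aligned}-\Delta\tilde h-w\cdot\Delta u\ \ge\ &\eta\{\tfrac c2|\nabla\tilde h-w|^2+w\cdot(\nabla\tilde h-w)-2K|w|_\psi^2\}\\&+c|\Delta\Lambda|^2/\eta+\tfrac12(h_t^\beta-h_{t+1}^\beta).\end{aligned} \tag{A.20}$$

In particular, $\tilde h_t$ is eventually nonincreasing. To see that its limit is finite, use (A.12) at the times (A.17), with $r$ a large constant. Since $\mathcal E$ is finite, the second inequality forces $b\cdot m=a$ on $E$ at all large such times. The first then shows that $m\cdot q-\phi=\tilde h-h^\beta$ is bounded along them.

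Subtract the limit from $\tilde h$. Summing (A.20) with $w=0$ gives $\tilde h_t\ge h_t^\beta/2>0$. The restriction of $\tilde h$ to $\{\theta\in U:0<\tilde h<1\}$ is admissible. Indeed, $m$ and $\beta$ are rational, and on this set the logarithm is applied to $h\prod_i\psi_i^{-m_i}$ only within a compact subinterval of $(0,\infty)$.

For $\tilde V$ and $\tilde h$, with $\tilde s_t=\eta_t$, property (a) follows from (A.20) and property (c) from (A.19). Finally, (A.13), (A.18) and (A.20) give
$$\eta|P_{\tilde V}\nabla\tilde h|^2\lesssim\eta|P_V\gamma|^2+h^{2\beta}\eta|\gamma|^2\lesssim h^{2\beta}d\lesssim\tilde h_t(\tilde h_t-\tilde h_{t+1}),$$
which is (b). ∎

**Proof of Theorem 1 and Corollary 1.** Condition R holds by Lemma 1. By Lemma 2, $F(\theta^{(t)})\to f_\infty$, and by Lemma 3 this sequence is eventually nonincreasing. If it equals $f_\infty$ at some large $t$, then (A.10) with $w=0$ shows that the EM sequence is constant from then on.

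Otherwise, cover $\mathcal K$ by finitely many open balls near whose closures $F$ is analytic. Let $U$ be the part of their union where all $\psi_i>0$ and $F>f_\infty$. Then $h=F-f_\infty$ is admissible. Theorem 3 gives finite length and $F(\theta^{(t)})-f_\infty=O(1/t)$.

In both cases the limit lies in $\mathcal K$, so $\Sigma^*$ is positive definite. Lemma 2 gives $G^*\Lambda^*=0$ and $\psi_i^*G_{ii}^*=0$. By (A.3), $\Delta(1/\psi_i)\to G_{ii}^*$. Hence $1/(t\psi_i^{(t)})\to G_{ii}^*$, and this limit is nonnegative. ∎

**Proof of Theorem 2.** The matrix $\Sigma^*-S$ vanishes except for the entries $(2,3)$ and $(3,2)$, which equal $r_{12}r_{13}-r_{23}$. Also $(\Sigma^{*-1})_{1j}=-r_{1j}/\psi_j^*$ for $j=2,3$. Hence $G_{11}^*=2/\kappa>2$.

On the face $\psi_1=0$, $\lambda_1>0$, put $\beta_j=\lambda_j/\lambda_1$. There
$$f=\log\lambda_1^2+\lambda_1^{-2}+\sum_{j=2}^3\{\log\psi_j+(1-2\beta_jr_{1j}+\beta_j^2)/\psi_j\},$$
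and the only stationary point is the minimum $\theta^*$. Since $G_{11}^*>0$, the point $\theta^*$ is a strict local minimum on $\{\psi\ge0\}$, and $f-f(\theta^*)\gtrsim(\lambda_1-1)^2$ nearby. The map $M$ is continuous, fixes $\theta^*$ and does not increase $f$. Sequences started close enough to $\theta^*$ therefore remain in any prescribed neighborhood of it. By Theorem 1 they converge to $\theta^*$, and by Corollary 1, $\psi_1\sim\kappa/t$.

On the same face $L=e_1'/\lambda_1$ and $C=\lambda_1^{-2}$, and $M$ sends every point to the fixed point $(\lambda_1\Lambda^*,\psi^*)$. At this fixed point, (1) gives $C^{-1}g_1=(\lambda_1^2-1)/\lambda_1$. For $t\ge1$ the iterate is within $O(\psi_1)$ of such a fixed point. Thus, with $b=\lambda_1^2-1$, (4) gives
$$b^+=(1-2\psi_1)b+O(\psi_1^2),$$
uniformly in the neighborhood. If the neighborhood is small, we also have $\psi_1^+\le\psi_1\{1-(2+2\epsilon)\psi_1\}$ for some $\epsilon>0$. Hence $x=|b|/\psi_1$ satisfies
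$$x^+\ge(1+2\epsilon\psi_1)x-K\psi_1 .$$

The condition $x>K/\epsilon$ at $t=1$ defines a nonempty open set of starting values near $\theta^*$: it suffices to take $\lambda_1\ne1$ and $\psi_1$ much smaller than $|\lambda_1-1|$. For these starting values $x^+\ge(1+\epsilon\psi_1)x$ at every later step, so $x\to\infty$. Therefore
$$b^+/b=1-(2+o(1))\psi_1=1-(\kappa+o(1))/t,$$
and $|b|=t^{-\kappa+o(1)}$. The bound on $f$ follows. ∎

## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **16**, 531-547.

Adachi, K. (2013). Factor analysis with EM algorithm never gives improper solutions when sample covariance and initial parameter matrices are proper. *Psychometrika* **78**, 380-394.

Attouch, H., Bolte, J. and Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* **137**, 91-129.

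Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **67**, 5-42.

Bolte, J. and Pauwels, E. (2016). Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.* **41**, 442-465.

Boyles, R. A. (1983). On the convergence of the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **45**, 47-50.

Dagan, Y., Daskalakis, C. and Kandiros, A. V. (2022). EM's convergence in Gaussian latent tree models. arXiv:2211.11904.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with discussion). *J. Roy. Statist. Soc. Ser. B* **39**, 1-38.

Finesso, L. and Spreij, P. (2016). Factor analysis models via I-divergence optimization. *Psychometrika* **81**, 702-726.

Jöreskog, K. G. (1967). Some contributions to maximum likelihood factor analysis. *Psychometrika* **32**, 443-482.

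Kunstner, F., Kumar, R. and Schmidt, M. (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *Proc. AISTATS*. arXiv:2011.01170.

Kurdyka, K., Mostowski, T. and Parusiński, A. (2000). Proof of the gradient conjecture of R. Thom. *Ann. of Math.* **152**, 763-792.

Liu, C., Rubin, D. B. and Wu, Y. N. (1998). Parameter expansion to accelerate EM: the PX-EM algorithm. *Biometrika* **85**, 755-770.

Petersen, K. B., Winther, O. and Hansen, L. K. (2005). On the slow convergence of EM and VBEM in low-noise linear models. *Neural Comput.* **17**, 1921-1926.

Robertson, D. and Symons, J. (2007). Maximum likelihood factor analysis with rank-deficient sample covariance matrices. *J. Multivariate Anal.* **98**, 813-828.

Rubin, D. B. and Thayer, D. T. (1982). EM algorithms for ML factor analysis. *Psychometrika* **47**, 69-76.

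Vaida, F. (2005). Parameter convergence for EM and MM algorithms. *Statist. Sinica* **15**, 831-840.

Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* **11**, 95-103.
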